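# Optimal Sampling of Barycenters for Multiobjective $f$-Divergence Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto-optimal compromises among $m$ target distributions under an $f$-divergence are their weighted barycenters. We determine the cost of drawing one sample from a barycenter when each target can only be sampled and evaluated pointwise. The number of queries can be bounded independently of the sample space if and only if $f(0^+)<\infty$. For generators with tail exponents $a$ and $b\ne1$, the optimal number is of order $m^{\max\{1,\,2(1-b),\,(1-b)/a\}}$, up to a logarithm when $a$ or $b$ equals $1/2$. For Jensen–Shannon divergence it is $\Theta(m^2/\log^2m)$. Under a smoothness condition, an exact sampler meets the same bounds, although the barycenter depends on an unknown Lagrange multiplier. This settles the order of the cost for every $\alpha$-divergence. The bounds hold for all preferences and need no grid, training, or overlap between targets.

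## 1 Introduction

Multiobjective distribution matching seeks one generative model that balances several targets (Zhang et al., 2025). Given $P_1,\dots,P_m$ and a preference $\lambda$ in the simplex $\Delta_m$, the best compromise is the barycenter

$$
Q_\lambda=\operatorname*{arg\,min}_Q F_\lambda(Q),\qquad F_\lambda(Q)=\sum_i\lambda_iD_f(P_i\|Q).\tag{1.1}
$$

Tang, Li, and Zhang (2026) reduce repeated target evaluations by calibrating a cached $\alpha$-barycenter. Their method finds stationary points within a parametric family. Its savings require a reusable integration grid, and they leave high-dimensional integration and Pareto coverage open.

We ask how many target calls are needed to generate from $Q_\lambda$ itself, in any dimension. The region under its density is a superlevel set of an explicit score. We simulate a Poisson process in decreasing order of that score, discarding most candidates after reading few targets. The highest-scoring points give an approximate sample, and one calibrated rejection step removes the bias.

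**Contributions.**

1. **Optimal dependence on the target count.** Matching bounds show that the tails of $f$ govern the cost (Theorem 6.1).
2. **Exact generation without solving the optimization problem.** For smooth generators, zero error costs only a constant factor more (Theorem 6.2).
3. **Limits of local geometry.** Jensen–Shannon (JS) divergence needs nearly $m^2$ queries. Its canonical predictor in Tang et al., $\alpha=0$, needs $\Theta(m)$.

**Table 1.** Worst-case queries per sample at fixed total-variation error.

| Divergence | Queries | Exact at this cost? |
|---|---|---|
| Forward KL ($\alpha=-1$) | $\Theta(1)$ | Yes |
| $\alpha\le0$, $\alpha\ne-1$, including Hellinger and Pearson | $\Theta(m)$ | Yes |
| Forward KLChi and KL4 of Tang et al. | $\Theta(m)$ | Yes |
| $0<\alpha<1$ | $\Theta(m^{(1+\alpha)/(1-\alpha)})$ | Yes |
| Jensen–Shannon | $\Theta(m^2/\log^2m)$ | Open |
| Triangular discrimination | $\Theta(m^2)$ | No |
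| $\alpha\ge1$, Jeffreys, reverse KLChi and KL4 | Unbounded | – |

**Organization.** Sections 2–3 give the setting and earlier work. Sections 4–6 present the predictor, the algorithms, and the guarantees. The appendices contain the cost analysis, a calibration identity, and the lower bounds.

## 2 Problem formulation

All distributions have densities, possibly vanishing, with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. Let $m\ge2$ and $f\in C^2(0,\infty)$, with $f''>0$ and $f(1)=f'(1)=0$. Set $D_f(P\|Q)=\int qf(p/q)\,d\mu$, with the usual limits at zero. The reverse orientation is covered by replacing $f(u)$ with $uf(1/u)$.

A *query* draws a sample from one $P_i$ or evaluates one density $p_i$ at any chosen point. An algorithm knows $f,\lambda,\mathcal X,\mu$. It may be randomized and adaptive, and other computation is free.

Let $\mathcal Q_f(m,\varepsilon)$ be the least worst-case expected number of queries needed to output a point whose law is within total variation $\varepsilon$ of $Q_\lambda$. The worst case ranges over all spaces, preferences, and targets for which (1.1) has a unique minimizer. Constants in $\lesssim$ and $\asymp$ depend only on $f$.

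When $f(0^+)<\infty$, define

$$
G(u)=\int_0^uvf''(v)\,dv=f(0^+)-f(u)+uf'(u).\tag{2.1}
$$

This function is continuous and strictly increasing, with $G(0)=0$.

**Definition 2.1.** The generator has *type* $(a,b)$, where $a>0$ and $b\ge0$, if $G(u)\asymp u^a$ on $(0,1]$ and $G(u)\asymp u^b$ on $[1,\infty)$. It is *$L$-regular*, where $L\ge2$, if $G\in C^4(0,\infty)$ and, with $\mathcal D=u\,d/du$,

$$
\mathcal DG\ge G/L,\qquad|\mathcal D^kG|\le LG\quad(1\le k\le4).
$$

For the $\alpha$-divergence, $f''(u)=u^{r_\alpha-2}$ with $r_\alpha=(1-\alpha)/2$. The main examples are as follows.

| Generator | $G(u)$ | Type | Regular |
|---|---|---|---|
| $\alpha<1$ | $u^{r_\alpha}/r_\alpha$ | $(r_\alpha,r_\alpha)$ | Yes |
| KLChi: $u\log u-u+1+\frac12(u-1)^2$ | $u+u^2/2$ | $(1,2)$ | Yes |
| KL4: $u\log u-u+1+(u-1)^4$ | $u+6u^2-8u^3+3u^4$ | $(1,4)$ | Yes |
| Triangular: $(u-1)^2/(u+1)$ | $4u^2/(1+u)^2$ | $(2,0)$ | No |
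| JS: $u\log u-(u+1)\log\frac{u+1}2$ | $\log(1+u)$ | – | No |

## 3 Related work

**Aggregation and centroids.** The minimum in (1.1) is the informativity of Csiszár (1972). Its pointwise optimality condition is classical and is related to entropic means (Ben-Tal et al., 1989). Amari (2007) identified $\alpha$-barycenters as power means. Nielsen (2020) computes JS centroids iteratively from explicit histograms.

**Sampling from ensembles.** Power means are used to combine predictive and language models (Razafindralambo et al., 2026; Chan et al., 2026). The sequential Monte Carlo method of Chan et al. is consistent as the particle count grows. Kalai et al. (2025) use our oracle model. They and Cortes et al. (2026) apply rejection sampling to other aggregates, evaluating every target at each proposal. For Hellinger and Pearson barycenters, that approach has worst-case costs of order $m^2$ and $m^{3/2}$. Block and Polyanskiy (2023) and Block and Shetty (2026) study sampling and normalization with one proposal and a density ratio known up to scale. A general $f$-barycenter has no such known ratio.

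**Unions of sets.** Our ownership test adapts the coverage method of Karp, Luby, and Madras (1989). Bringmann et al. (2024) prove that method optimal for union volume, and also use Poisson samples. Ordering Poisson points to obtain samplers is a standard device (Maddison, 2016).

**Exact simulation.** Our calibration step is a form of Bernoulli factory (Keane and O'Brien, 1994). That smoothness makes such factories fast is due to Nacu and Peres (2005) and Holtz et al. (2011). We combine Post–Widder inversion (Widder, 1941) with randomized telescoping (Rhee and Glynn, 2015). Blanchet and Glynn (2015) give unbiased estimators for solutions of optimization problems. Exact sampling also requires control of the estimator's range, which is not automatic (Jacob and Thiery, 2015).

## 4 Poisson barycenter predictors

Assume $f(0^+)<\infty$ in Sections 4–5.

### 4.1 Barycenters as superlevel sets

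Let $\nu=\mu\otimes dt$ on $\mathcal X\times(0,\infty)$. For $\eta>0$, define

$$
S(x,t)=\sum_i\lambda_iG\!\left(\frac{p_i(x)}t\right),\qquad
A_\eta=\{S>\eta\}=\{t<q_\eta(x)\},\qquad Z(\eta)=\nu(A_\eta).
$$

The score $S(x,\cdot)$ is either zero or strictly decreasing, so this defines $q_\eta\ge0$. When $Z(\eta)>0$, write $Q^\eta$ for the law with density $q_\eta/Z(\eta)$. Let $p^\circ=m^{-1}\sum_ip_i$.

**Lemma 4.1 (Level-set form).** There is a unique $\eta^\star$ with $Z(\eta^\star)=1$, and

$$
\eta^\star\ge\eta_{\min}:=\frac14\min_{1/2\le u\le m}\frac{G(u)}u.\tag{4.1}
$$

The unique minimizer of (1.1) has density $q^\star=q_{\eta^\star}$. Every Pareto-optimal distribution with finite objectives equals $Q_\lambda$ for some $\lambda$.

*Proof.* We have $q_\eta\le\max_ip_i/G^{-1}(\eta)$ for $\eta<G(\infty)$, and $q_\eta=0$ otherwise. By dominated and monotone convergence, $Z$ is continuous and decreases from $\infty$ to $0$. It decreases strictly where it is positive. This gives $\eta^\star$.

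The function

$$
t\mapsto\sum_i\lambda_itf(p_i(x)/t)+(\eta^\star-f(0^+))t
$$

has derivative $\eta^\star-S(x,t)$. Its unique minimizer on $[0,\infty)$ is therefore $q^\star(x)$. Integration proves optimality and uniqueness, since $p^\circ$ has finite objectives.

By convex separation, a Pareto point with finite objectives minimizes some $F_\lambda$ among distributions with finite objectives. These include $(1-\delta)q^\star+\delta p^\circ$. Convexity and $\delta\downarrow0$ show that the Pareto point is $Q_\lambda$.

For (4.1), let $I=\{i:\lambda_iG(m)>\eta^\star\}$. If $\lambda(I)\le1/2$, then $1/2\le m\eta^\star/G(m)$, which suffices. Suppose $\lambda(I)>1/2$. Each $i\in I$ has $p_i\le mq^\star$, and hence $P_i\{1/2\le p_i/q^\star\le m\}\ge1/2$. Thus

$$
\eta^\star\ge\int_{q^\star>0}q^\star S(x,q^\star)\,d\mu\ge\lambda(I)\cdot\tfrac12\cdot4\eta_{\min}\ge\eta_{\min}.\qquad\square
$$

### 4.2 The order-statistic predictor

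Take a Poisson process with intensity $n\nu$. Let $\sigma$ be its $(n+1)$-st largest score. Choose one of the $n$ higher-scoring points uniformly, and let $X$ be its first coordinate.

**Lemma 4.2 (Predictor law).** The variable $z=Z(\sigma)$ is Gamma with shape $n+1$ and rate $n$. Given $\sigma$, the law of $X$ is $Q^\sigma$. Its unconditional law is within total variation $2/\sqrt n$ of $Q_\lambda$.

*Proof.* The map $Z\circ S$ sends $\nu$ on $\{S>0\}$ to Lebesgue measure on $(0,\infty)$. The first two claims are then standard properties of Poisson processes. The sets $A_\sigma$ and $A_{\eta^\star}$ are nested, so $\mathrm{TV}(Q^\sigma,Q_\lambda)\le|z-1|$. Finally, $\mathbb E(z-1)^2=(n+2)/n^2$. $\square$

## 5 The calibrated sampler

### 5.1 Generating one level

The base region $E_0=\{t<p^\circ(x)\}$ has measure one. A Poisson process on it, with all densities evaluated, costs $m+1$ expected queries per unit intensity. Outside $E_0$, every ratio $p_i(x)/t$ is at most $m$. The remaining positive scores are therefore covered by the levels

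$$
E_j=\{\eta_j<S\le\eta_{j-1}\}\setminus E_0\quad(j\ge1),\qquad\eta_j=2^{-j}G(m).
$$

Fix a level $\eta=\eta_j$ and an integer $K\ge1$. Put

$$
u_0=G^{-1}(\eta/2),\qquad
h_i(u)=\min\{1,\lambda_iG(u)/\eta\}\,\mathbf 1\{u_0<u\le m\},\qquad h(u)=\sum_ih_i(u).
$$

At a point $(x,t)$, abbreviate $u_i=p_i(x)/t$, $h_i=h_i(u_i)$, and $H=\sum_ih_i$. Always $H\le S/\eta$. On $E_j$ we have $H\ge1/2$, because either some $h_i=1$ or $H\ge(S-\eta/2)/\eta$.

Let $c_K=8\cdot5^{K-1}$, and define

$$
\psi_i=1-\prod_l\bigl(1-\min\{h_l(u_i),h_l\}\bigr),\qquad
\pi_i=\int_0^1\prod_{l\ne i}(1-\theta h_l)\,d\theta,\qquad
\mathcal I=\sum_ih_i\psi_i^{K-1}\pi_i.
$$

> **Algorithm 1: One level at intensity $s$**
>
> 1. *Propose.* For each $i$, draw a Poisson process of pairs $(x,u)$ with intensity $sc_Kh_i(u)u^{-2}\,du\,P_i(dx)$. Set $t=p_i(x)/u$. Treat the proposals independently below.
> 2. *Confirm.* Repeat $K-1$ times: draw independent uniforms $V_1,\dots,V_m$, and evaluate $p_l(x)$ for those $l$ with $V_l<h_l(u)$. Discard the proposal unless one of these $l$ also has $V_l<h_l(u_l)$.
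> 3. *Test ownership.* Order the targets uniformly at random. For each $l$ preceding $i$, in turn, evaluate $p_l(x)$ and discard the proposal with probability $h_l$.
> 4. *Correct.* Evaluate all densities. If $(x,t)\in E_j$, keep it with probability $1/(c_K\mathcal I)$. Otherwise discard it.

Step 2 cheaply rejects points supported by too few targets. Step 3 cheaply removes the excess of proposals at points supported by many.

**Lemma 5.1 (Level simulation).** Algorithm 1 returns a Poisson process with intensity $s\nu$ on $E_j$. Up to a factor depending on $K$, its expected cost per unit intensity is at most

$$
\int h(u)\bigl(1+(K-1)h(u)\bigr)\frac{du}{u^2}+m\int\min\{1,H\}^K\,d\nu.\tag{5.1}
$$

*Proof.* In the coordinates $(x,t)$, proposals from $i$ have intensity $sc_Kh_i\,d\nu$. Each confirmation succeeds with probability $\psi_i$. Realize the random order by independent uniform times. Conditioning on the time of $i$ shows that Step 3 is passed with probability $\pi_i$. Thus Step 4 receives intensity $sc_K\mathcal I\,d\nu$, and it remains to check that $c_K\mathcal I\ge1$ on $E_j$.

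Sort the indices with $h_i>0$ by increasing $u_i$, and let $H_i$ be the partial sums of the $h_i$. Then $\psi_i\ge1-e^{-H_i}$. Since $H\ge1/2$ and $1-e^{-1/4}>1/5$,

$$
\sum_ih_i\psi_i^{K-1}\ge\int_0^H(1-e^{-v})^{K-1}dv\ge\frac H2\,5^{1-K}.
$$

Also $\pi_i\ge\int_0^1(1-\theta H)_+d\theta\ge\frac12\min\{1,1/H\}$. Hence $\mathcal I\ge5^{1-K}/8$.

Steps 1–2 give the first term of (5.1). Since $\psi_i\le\min\{1,H\}$, Step 3 receives intensity at most $sc_KH\min\{1,H\}^{K-1}d\nu$. It evaluates a given target $l$ with probability at most

$$
\int_0^1\prod_{k\ne i,l}(1-\theta h_k)\,d\theta\le e^2\min\{1,1/H\}.
$$

The same bound holds for $\pi_i$. Steps 3–4 therefore give the second term. $\square$

Let $C(\eta)$ be the total expected cost, per unit intensity, of $E_0$ and all levels with $\eta_{j-1}\ge\eta$. These regions cover $A_\eta$.

**Proposition 5.2 (Total level cost).** For type $(a,b)$, set

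$$
\gamma=\max\{1,\ 2(1-b),\ (1-b)/a\}.
$$

Let $N=m^\gamma$, multiplied by $\log m$ if $a$ or $b$ equals $1/2$. For JS, let $N=m^2/\log^2m$. There are $K$ and $\kappa$, depending only on $f$, and $C_0\lesssim N$ such that

$$
C(\eta)\le C_0(1+Z(\eta))^\kappa\qquad(\eta>0).\tag{5.2}
$$

The proof is in Appendix A.

To run the predictor, generate $E_0,E_1,\dots$ until $n+1$ points with score above the current $\eta_j$ are known. Level $j$ is used exactly when $\sigma\le\eta_{j-1}$, an event determined by the earlier regions. The expected cost is therefore $n\,\mathbb EC(\sigma)$. Each positive moment of $Z(\sigma)$ is bounded uniformly in $n$, so (5.2) gives

$$
\mathbb E[\text{predictor cost}]=O_\kappa(nC_0).\tag{5.3}
$$

### 5.2 Derivative calibration

Assume now that $f$ is $L$-regular. We parametrize levels by $y=\log Z(\eta)$, so that $\eta^\star$ corresponds to $y=0$. For $x$ with $\sum_i\lambda_ip_i(x)>0$, set

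$$
g_x(y)=q_{\eta(y)}(x),\qquad g_x(0)=q^\star(x).
$$

The algorithm observes $\eta$ but never observes $y$. It can still estimate derivatives in $y$.

**Lemma 5.3 (Bounded derivative estimates).** The function $g_x$ is increasing and $C^4$ on $\mathbb R$. Given $\eta$ and the densities at $x$, each ratio $g_x^{(k)}/g_x$, $1\le k\le4$, has an unbiased estimator bounded by $L^{O(1)}$. Its expected cost is at most $L^{O(1)}C(\eta)(1+1/Z(\eta))$.

*Proof.* The function $w\mapsto\log S(x,e^{-w})$ has derivative in $[1/L,L]$. Its derivatives through order four are bounded by $L^{O(1)}$. Its inverse is $\tau\mapsto-\log q_{e^\tau}(x)$. Hence $R_k(x)=\partial_\tau^kq_{e^\tau}(x)/q_{e^\tau}(x)$ satisfies

$$
-R_1\in[1/L,L],\qquad|R_k|\le L^{O(1)}.
$$

Put $M_k=\mathbb E_{Q^\eta}R_k$. Differentiating under the integral gives

$$
\partial_\tau y=M_1,\qquad\partial_\tau R_k=R_{k+1}-R_1R_k,\qquad\partial_\tau M_k=M_{k+1}-M_1M_k.
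$$

Thus $\tau\mapsto y$ is a decreasing $C^4$ diffeomorphism. Each $g_x^{(k)}/g_x$ is a fixed polynomial in $R_1(x),\dots,R_4(x)$, $M_1,\dots,M_4$, and $1/M_1$.

Estimate each unknown factor of each monomial independently, using draws $X_l\sim Q^\eta$. One draw suffices for $M_k$. For $1/M_1$, let $\vartheta=1-L^{-2}$ and $\Pr(J=j)=(1-\vartheta)\vartheta^j$ for $j\ge0$. Then

$$
L\prod_{l=1}^J\frac{1+R_1(X_l)/L}{\vartheta}
$$

lies in $[0,L]$ and has mean $-1/M_1$.

To draw from $Q^\eta$, generate unit-intensity processes on $A_\eta$ until one is nonempty, and choose one of its points uniformly. This takes at most $1+1/Z(\eta)$ attempts on average. $\square$

Let

$$
\varphi_{n,s}(y)=\frac{s^n}{(n-1)!}e^{ny-se^y},\qquad T_{n,s}g=\int g\,\varphi_{n,s}\,dy.
$$

Here $\varphi_{n,s}$ is the density of the logarithm of a Gamma variable with shape $n$ and rate $s$. Define

$$
\mathcal Lg=g''-g',\qquad
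\mathcal R_vg=-v(1-v)\mathcal Lg+\frac{1-v^2}2(\mathcal Lg)'+\frac v2\mathcal L^2g.
$$

**Lemma 5.4 (Exact calibration identity).** Suppose $g\in C^4(\mathbb R)$ and $|g^{(k)}(y)|\le c(1+e^{cy})$ for some $c>0$ and all $0\le k\le4$. For every integer $n_0\ge1$,

$$
g(0)=T_{n_0,n_0}\Bigl(g-\frac{\mathcal Lg}{2n_0}\Bigr)+\sum_{n\ge n_0}\int_0^1\frac{T_{n,n+v}\mathcal R_vg}{n(n+1)(n+v)}\,dv.\tag{5.4}
$$

The proof is in Appendix B. By Lemma 5.3, $g_x$ satisfies the growth condition.

### 5.3 Exact acceptance

Let $\widehat\Phi$ and $\widehat\Phi_v$ be unbiased estimators of $\mathcal Lg_x/g_x$ and $\mathcal R_vg_x/g_x$ obtained from Lemma 5.3. Let $\Lambda=L^{O(1)}$, with $\Lambda\ge1$, bound their absolute values. Set $n_0=\lceil121\Lambda^2\rceil$ and $w_k=(k+1)^{-5/2}/\zeta(5/2)$ for $k\ge0$.

> **Algorithm 2: Exact barycenter sampling**
>
> 1. Run the predictor with $n_0$ in place of $n$, obtaining $(x,\sigma)$.
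> 2. Draw $k$ with probability $w_k$ and $v$ uniformly from $(0,1)$. Set
> $$n=n_0+k,\qquad s=n+v,\qquad\omega=\frac{n}{n_0\Pr\{\mathrm{Bin}(n,n_0/s)=n_0\}}.$$
> 3. Let $\xi$ count the points of a fresh Poisson process with intensity $2(k+v)\nu$ on $A_\sigma$. With fresh estimators at $(x,\sigma)$, form
> $$\widehat\chi=-\frac{\widehat\Phi}{2n_0}+\frac{\omega\binom\xi k2^{-\xi}}{w_k\,n(n+1)s}\,\widehat\Phi_v.$$
> 4. Output $x$ with probability $(1+\widehat\chi)/2$. Otherwise restart.

**Proposition 5.5 (Exactness).** Suppose $f$ is $L$-regular and the levels are generated by any method satisfying (5.2). Then Algorithm 2 outputs an exact sample from $Q_\lambda$ using $O_\kappa(L^{O(1)}C_0)$ expected queries.

*Proof.* We first show that $|\widehat\chi|\le1$. The binomial law in Step 2 has mode $n_0$ and variance at most $n_0$. By Chebyshev's inequality, at most $5\sqrt{n_0}$ integers carry three quarters of its mass. Hence $\omega\le7n/\sqrt{n_0}$.

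The quantity $\binom\xi k2^{-\xi}$ is maximized at $\xi=2k$, where it is at most $(k+1)^{-1/2}$. Since $k+1\le n$ and $7\zeta(5/2)<10$,

$$
|\widehat\chi|\le\frac\Lambda{2n_0}+\frac{10\Lambda}{\sqrt{n_0}}\le1.
$$

Next put $z=Z(\sigma)=e^y$. By Lemma 4.2, the joint density of $(x,y)$ is

$$
\varphi_{n_0+1,n_0}(y)\,g_x(y)/z=\varphi_{n_0,n_0}(y)\,g_x(y).
$$

Poisson thinning and the definition of $\omega$ give

$$
\omega\,\mathbb E\Bigl[\binom\xi k2^{-\xi}\Bigm|y,k,v\Bigr]
=\omega\,e^{-(s-n_0)z}\frac{((s-n_0)z)^k}{k!}
=\frac{\varphi_{n,s}(y)}{\varphi_{n_0,n_0}(y)}.
$$

Average over $k,v$ and apply (5.4). The bound on $\widehat\chi$ justifies exchanging the integrals. One round then outputs $x$ with subprobability density

$$
\frac12\int\varphi_{n_0,n_0}(y)\,g_x(y)\bigl(1+\mathbb E[\widehat\chi\mid x,y]\bigr)dy=\frac{g_x(0)}2=\frac{q^\star(x)}2.
$$

The output is exact, and the expected number of rounds is two.

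Since $\mathbb Ek<\infty$, one round costs at most $L^{O(1)}\mathbb E[C(\sigma)(1+1/z)]$. Now use (5.2), the bounded positive moments of $z$, and $\mathbb E[1/z]=1$. $\square$

## 6 Complexity and Pareto guarantees

The upper bounds below hold for every preference. By Lemma 4.1, they cover every Pareto point with finite objectives.

### 6.1 Optimal query complexity

**Theorem 6.1 (Cost of one sample).** Let $0<\varepsilon\le1/8$.

1. For every $m\ge2$, $\mathcal Q_f(m,\varepsilon)<\infty$ if and only if $f(0^+)<\infty$.
2. If $f$ has type $(a,b)$ with $b\ne1$, then for all large $m$,
$$
m^\gamma\lesssim\mathcal Q_f(m,\varepsilon)\lesssim\varepsilon^{-2}m^\gamma,\qquad
\gamma=\max\Bigl\{1,\ 2(1-b),\ \frac{1-b}a\Bigr\}.
$$
The upper bound has an extra factor $\log m$ if $a$ or $b$ equals $1/2$. It also holds for $b=1$.
3. For JS and all large $m$,
$$
\frac{m^2}{\log^2m}\lesssim\mathcal Q_f(m,\varepsilon)\lesssim\varepsilon^{-2}\frac{m^2}{\log^2m}.
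$$

*Proof.* The upper bounds in parts 2–3 follow from Lemma 4.2, Proposition 5.2, and (5.3), with $n=\lceil4/\varepsilon^2\rceil$.

For sufficiency in part 1, some $\lambda_i$ is at least $1/m$. Thus $\eta^\circ=G(1/2)/m$ satisfies $q_{\eta^\circ}\ge2p_i$ and $Z(\eta^\circ)\ge2$. Run the predictor with $K=1$, stopping once $A_{\eta^\circ}$ is covered. It fails to find $n+1$ points with probability at most $2/n$. Each of the finitely many levels has at most $nc_Km/u_0$ expected proposals, whatever the targets.

Necessity and the lower bounds are proved in Appendix C. $\square$

### 6.2 Exact and high-accuracy sampling

**Theorem 6.2 (Zero error).**

1. If $f$ has type $(a,b)$ and is $L$-regular for some $L$, then $\mathcal Q_f(m,0)\lesssim m^\gamma$, with the same logarithmic exception.
2. For JS and $0<\varepsilon\le1/8$, $\mathcal Q_f(m,\varepsilon)\lesssim m^2\log^{O(1)}(m/\varepsilon)$.
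3. If $G$ is bounded, then $\mathcal Q_f(m,0)=\infty$ for $m\ge G(\infty)/G(1/2)$.

*Proof.* Part 1 follows from Propositions 5.2 and 5.5. Part 3 is proved in Appendix C.

For part 2, add $\delta=\varepsilon^2/(4m)$ times forward KL to JS. Then $\widetilde G(u)=\log(1+u)+\delta u$ and $\mathcal D\widetilde G=u/(1+u)+\delta u$. Considering $u\le1/\delta$ and $u>1/\delta$ separately shows that this generator is $O(\log(1/\delta))$-regular.

Since $\widetilde G(u)\le2u$, level $\eta_j$ can be generated by thinning the region $\{t<2\sum_i\lambda_ip_i/\eta_j\}$. This costs $2(m+1)/\eta_j$ per unit intensity. Concavity gives $\widetilde Z(\eta)\ge\widetilde\eta^\star/\eta$ for $\eta\le\widetilde\eta^\star$, and (4.1) gives $\widetilde\eta^\star\ge1/(4m)$. So (5.2) holds with $C_0=O(m^2)$ and $\kappa=1$. Proposition 5.5 samples the modified barycenter within the claimed cost.

For $u\le m/\varepsilon$ we have $G(u)\le\widetilde G(u)\le G((1+\varepsilon)u)$. Consequently,

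$$
q_\eta\le\widetilde q_\eta\le(1+\varepsilon)q_\eta+\varepsilon p^\circ.
$$

At $\eta=\widetilde\eta^\star$ this gives $\|\widetilde q_\eta-q_\eta\|_1=1-Z(\eta)\le2\varepsilon$. By nesting, $\|q_\eta-q^\star\|_1$ has the same value. The two barycenters are thus within total variation $2\varepsilon$. Rescale $\varepsilon$. $\square$

**Corollary 6.3 (All $\alpha$-divergences).** Uniformly for $0\le\varepsilon\le1/8$, as $m\to\infty$,

$$
\mathcal Q_{f_\alpha}(m,\varepsilon)\asymp
\begin{cases}
1,&\alpha=-1,\\
m,&\alpha\le0,\ \alpha\ne-1,\\
m^{(1+\alpha)/(1-\alpha)},&0<\alpha<1,
\end{cases}
$$

and $\mathcal Q_{f_\alpha}(m,\varepsilon)=\infty$ for $\alpha\ge1$.

*Proof.* At $\alpha=-1$ the barycenter is the mixture. The other cases follow from the two theorems, except for the logarithm at $\alpha=0$.

There, draw $i,l\sim\lambda$ independently and $x\sim P_i$. Accept with probability $2\sqrt{p_ip_l}/(p_i+p_l)$. Symmetrizing in $i,l$ shows that one round outputs $x$ with subprobability density $(\sum_i\lambda_i\sqrt{p_i})^2$, which is proportional to $q^\star$. Its mass is at least $\sum_i\lambda_i^2\ge1/m$, so $3m$ expected queries suffice. $\square$

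## 7 Discussion and conclusion

Local geometry and sampling cost depend on different parts of the generator. The canonical $\alpha_f$ of Tang et al. is determined by derivatives at $u=1$, while Theorem 6.1 depends on the tails. Hellinger, JS, and triangular discrimination all have $\alpha_f=0$, yet their costs are $m$, $m^2/\log^2m$, and $m^2$.

**Computational scope.** The results count exact oracle queries for the unrestricted barycenter. The lower bounds use nearly disjoint targets or rarely visible overlaps, and they concern closeness in law. They do not rule out cheaper methods for a small objective gap or for a restricted model family.

**Remaining gaps.** We do not know whether JS admits an exact sampler at its optimal cost. The logarithm at $a=1/2$ or $b=1/2$ is removed only for Hellinger. The case $b=1$, which contains forward KL, has no matching lower bound here. The factor $\varepsilon^{-2}$ is not claimed to be optimal.

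## Appendix A. Proof of the level-cost bound

**Growth of $Z$.** Every generator in Proposition 5.2 satisfies $G(2u)\le2^dG(u)$ for some $d\ge1$. Hence $q_{2^d\eta}\le q_\eta/2$, and

$$
Z(r\eta^\star)\le2r^{-1/d}\quad(r\ge1),\qquad
Z(r\eta^\star)\ge\tfrac12r^{-1/d}\quad(r\le1).\tag{A.1}
$$

Fix a level $\eta=r\eta^\star$. By (4.1), $\eta\ge r\eta_{\min}$.

**The second term of (5.1).** Set

$$
\rho=\sup_{u_0<u\le m}\frac u{G(u)^K}\int_{u_0}^u\frac{G(v)^K}{v^2}\,dv,\qquad t_0=\max\{q^\star,p^\circ\}.
$$

Then $\int t_0\,d\mu\le2$, and $H=0$ wherever $t_0=0$. Elsewhere, $p_i/t_0\le m$ and $S(x,t_0)\le\eta^\star$. Minkowski's inequality and the substitution $v=p_i/t$ give

$$
\Bigl(\int_{t_0}^\infty H^Kdt\Bigr)^{1/K}
\le\sum_i\frac{\lambda_iG(p_i/t_0)}\eta\,(t_0\rho)^{1/K}
\le\frac{(t_0\rho)^{1/K}}r.
$$

The region $t\le t_0$ has measure at most two. When $r\ge1$, split it according to whether $S>\sqrt r\,\eta^\star$. The first part has measure at most $2r^{-1/(2d)}$ by (A.1). On the second, $H\le r^{-1/2}$. Therefore

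$$
\int\min\{1,H\}^Kd\nu\lesssim\min\{1,r^{-1/(2d)}\}+\rho r^{-K}.\tag{A.2}
$$

**The cases $b\le1$ and JS.** Choose $K\ge2$ with $Ka>1$, and also $Kb>1$ if $b>0$. For JS take $K=2$.

If $b>0$, integrating the power bounds gives $\rho\lesssim1$. For $b=0$ and JS, $\int_0^\infty G^Kv^{-2}dv$ is finite, and $\rho\lesssim m/G(m)^2$. In every case $m\rho\lesssim N$.

On the support of $h$ we have $h\le G/\eta$ and $G/\eta>1/2$. The first term of (5.1) is thus at most a constant times

$$
B(\eta)=\eta^{-2}\int_{G^{-1}(\eta/2)}^m\frac{G(u)^2}{u^2}\,du.
$$

The function $\eta^2B(\eta)$ is decreasing, and $\eta_{\min}\asymp G(m)/m$. For $\eta\le\eta_{\min}$ we have $u_0\asymp\eta^{1/a}$. If $a,b\ne1/2$, splitting the integral at one gives

$$
B(\eta)\lesssim\eta^{-1/a}+\eta^{-2}+\eta^{-2}m^{2b-1}.
$$

At $\eta_{\min}$, these terms have orders $m^{(1-b)/a}$, $m^{2(1-b)}$, and $m$. If $a$ or $b$ equals $1/2$, there is an extra factor of order at most $\log(m/\eta)$. For JS, $B(\eta)\lesssim\eta^{-2}$ and $\eta_{\min}\asymp(\log m)/m$.

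It follows that $B(\eta)\lesssim Nr^{-2}$ for $r\ge1$, and $B(\eta)\lesssim Nr^{-O(1)}$ for $r\le1$.

**The case $b>1$.** Take $K=1$. Here $\eta_{\min}\asymp1$, so $u_0\gtrsim r^{1/b}$ for $r\ge1$ and $u_0\gtrsim r^{1/a}$ for $r\le1$. Since $h\le m$, the first term of (5.1) is at most $m/u_0$. Splitting the integral in $\rho$ at one gives $\rho\lesssim1+1/u_0$.

**Summing the levels.** In all cases there are $c,c'>0$ such that a level costs $O(Nr^{-c})$ for $r\ge1$ and $O(Nr^{-c'})$ for $r\le1$. The levels form a geometric sequence, so

$$
C(\eta)\lesssim N\max\{1,\eta^\star/\eta\}^{c'}.
$$

By (A.1), this proves (5.2) with $\kappa=c'd$. $\square$

## Appendix B. Proof of the calibration identity

Integration by parts and differentiation in $s$ give

$$
T_{n+1,s}g=T_{n,s}(g+g'/n),\qquad\partial_sT_{n,s}g=-T_{n,s}g'/s.
$$

The growth assumption justifies both. Write $T_n=T_{n,n}$. Differentiating $T_{n,n+v}(g+vg'/n)$ in $v$ and integrating over $[0,1]$ yields

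$$
T_{n+1}g-T_ng=-\int_0^1\frac{v\,T_{n,n+v}\mathcal Lg}{n(n+v)}\,dv.\tag{B.1}
$$

The formula for $\partial_s$ also gives, for $w=\mathcal Lg$,

$$
\tfrac12T_nw=\int_0^1T_{n,n+v}\Bigl(vw+\frac{1-v^2}{2(n+v)}w'\Bigr)dv.\tag{B.2}
$$

Put $W_n=T_n(g-\mathcal Lg/(2n))$. Then

$$
W_{n+1}-W_n=(T_{n+1}-T_n)\Bigl(g-\frac{\mathcal Lg}{2(n+1)}\Bigr)+\frac{T_n\mathcal Lg}{2n(n+1)}.
$$

Substituting (B.1) and (B.2) turns the right side into the $n$-th summand of (5.4).

A Gamma variable with shape and rate $n$ tends to one, and each of its positive moments is uniformly bounded. Hence $W_n\to g(0)$. Summing over $n\ge n_0$ proves (5.4). $\square$

## Appendix C. Proofs of the lower bounds

### C.1 Hidden-owner instances

Take uniform preferences, an integer $2\le k\le m$, and a rational $\beta\in[0,1]$. Let $\mathcal X$ have $M^2$ points and counting measure, where $M$ is large and suitably divisible.

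Assign each point a set of *owners*, uniformly at random subject to the following counts:

- Each singleton $\{i\}$ owns $M(1-\beta)$ *private* points.
- Each $k$-element set owns $M\beta/\binom{m-1}{k-1}$ *shared* points.
- All other points have no owner.

Let $P_i$ be uniform on the $M$ points whose owners include $i$.

Fix a query budget and let $M\to\infty$. With probability $1-o(1)$, uniformly over algorithms, no sample repeats and every unsampled point that is queried or output has no owner. Up to this error, each sample from $P_i$ is a fresh label with an independent hidden owner set. It is private with probability $1-\beta$, and otherwise has $k-1$ further uniformly chosen owners. A density query tests one possible owner. We work in this limiting model.

For $m\eta<G(\infty)$, the private and shared masses of $q_\eta$ are

$$
\frac{m(1-\beta)}{G^{-1}(m\eta)}\qquad\text{and}\qquad\frac{m\beta}{k\,G^{-1}(m\eta/k)}.\tag{C.1}
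$$

Suppose that, at some $\eta$, one class has mass at least $1/2$ and the other at most $1/2$. By monotonicity in $\eta$, the first class has $Q_\lambda$-mass at least $1/2$. A sampler with error at most $1/8$ must then output that class with probability at least $3/8$.

Below, $T$ is a bound on the sampler's expected cost that is valid for all $M$.

### C.2 Rare shared points: $b<1$ and JS

Put $v=G^{-1}(G(2m)/k)$ and suppose $kv/m\le1/8$. Choose $\beta\in[kv/(2m),kv/m]$. At $\eta=G(2m)/m$, (C.1) shows that the sampler must output a shared point with probability at least $3/8$.

Until a second owner is found, each label is shared with conditional probability at most $\beta$. Each query finds a second owner with conditional probability at most

$$
\frac{\beta(k-1)}{(1-\beta)(m-1)}\le\frac{2\beta k}m.
$$

Truncate after $8T$ queries. Markov's inequality gives $3/8\le1/8+16T\beta k/m+\beta$. Since $\beta\le1/8$,

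$$
T\ge\frac{m^2}{128\,k^2\,G^{-1}(G(2m)/k)}.\tag{C.2}
$$

For large $m$, each of the following choices satisfies $kv/m\le1/8$.

- For $k=\lceil G(2m)/G(1)\rceil$, we have $v\le1$ and $T\gtrsim m^2/G(m)^2$. This is $m^{2(1-b)}$ for type $(a,b)$ and $m^2/\log^2m$ for JS.
- For $k=m$, we have $v\asymp m^{-(1-b)/a}$ and $T\gtrsim m^{(1-b)/a}$.
- For $0<b<1$ and $k$ a large constant, we have $kv/m\asymp k^{1-1/b}$ and $T\gtrsim m$.

Together these give the stated lower bounds.

### C.3 Rare private points: $b>1$

Take $1-\beta=1/16$ and $\eta=G(m/8)/m$. The private mass in (C.1) is $1/2$. For large $m$, the shared mass is $O(k^{1/b-1})$, which is at most $1/2$ for a large constant $k$. The sampler must therefore output a private point with probability at least $3/8$.

A shared label escapes any $m/(4k)$ owner tests with probability at least $3/4$. After at most that many queries, every label is private with conditional probability at most $(1/16)/(3/4)<1/8$. The sampler must exceed this budget with probability at least $1/4$. Hence $T\ge m/(16k)$.

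### C.4 Unbounded cost when $f(0^+)=\infty$

Give two targets weight $1/2$ each. Choose three random disjoint blocks of $M$ points in $\mathcal X$. Let $P_1$ be uniform within each block, with block masses

$$
\bigl(\beta,\ (1-\beta)(1-\delta),\ (1-\beta)\delta\bigr).
$$

Let $P_2$ exchange the last two masses. Finite objective forces $Q$ to vanish outside the blocks. By strict convexity and symmetry, the barycenter is unique, uniform within blocks, and has masses $(1-2r,r,r)$.

The function $G_0(u)=uf'(u)-f(u)$ is increasing. It tends to $-\infty$ at zero, because $G_0\le-f$ on $(0,1)$. Suppose $r\ge1/4$. Moving mass from the second block to the first cannot lower the objective, which implies

$$
\tfrac12\bigl(G_0(4)+G_0(4\delta)\bigr)\ge G_0(\beta).
$$

This fails for small $\delta$. The first block then has barycenter mass above $1/2$.

Within $8T$ queries, the sampler finds that block with probability at most $8T\beta+o(1)$. So $3/8\le1/8+8T\beta$. Since $\beta>0$ is arbitrary, no finite $T$ works. This completes Theorem 6.1. $\square$

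### C.5 Exact sampling when $G$ is bounded

Use the instances of C.1 with $k=m\ge G(\infty)/G(1/2)$. For $\beta=1/2$, the level $\eta=G(1/2)$ gives mass one to shared points and zero to private points. An exact sampler never outputs a private point on this instance.

For $\beta=0$, it stops within $2T$ queries and outputs a sampled private point with probability at least $1/2-o(1)$. For $\beta=1/2$, the first $\lfloor2T\rfloor$ samples are all private with probability at least $2^{-2T}$. On that event the interaction has the same law as for $\beta=0$. A private point is therefore output with probability at least $2^{-2T-1}-o(1)$, a contradiction. This completes Theorem 6.2. $\square$
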